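\documentclass[onecolumn,a4paper,11pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\Dof}{\mathsf{DoF}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\Lim}{\operatorname*{Lim}}
\newcommand{\wF}{\widetilde F}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}
\newcommand{\sY}{\mathsf Y}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Gap to $K/2$ Degrees of Freedom to First Order:\\
Algebraic or Generic Cross Gains and\\ Direct Gains of Large Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stotz and B\"olcskei gave an explicit condition under which a constant single-antenna interference channel has $K/2$ degrees of freedom (DoF). We extend their theorem to an asymptotically exact formula for the number of DoF that are lost when the condition fails through algebraic direct gains of large height. Consider a fully connected real channel with $K\geqslant 3$ users, normalized by row and column scaling. Fix the cross gains, and assume that the transcendental ones, if any, are algebraically independent. Assume also that every direct gain in the field generated by the cross gains is algebraic, and let $\eta$ be the least logarithmic height of such a direct gain. We prove that the number of DoF is $K/2-(\Gamma+o(1))/\eta$ as $\eta\to\infty$, where $\Gamma$ is the value of an explicit finite-dimensional concave program. The theorem of Stotz and B\"olcskei is contained in the case $\eta=\infty$. For almost all cross gains, and for unit cross gains, $\Gamma=\frac K8\log(K-1)$. The converse rests on our second main result, an inequality of entropy power type in which the weights may be chosen separately at each place of a number field.
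\end{abstract}

\section{Introduction}
Interference alignment \cite{CJ08} lets every user of a $K$-user single-antenna interference channel (IC) keep half of its interference-free degrees of freedom (DoF). The total of $K/2$ DoF is the largest possible in a fully connected channel \cite{HMN05}, and it is attained for almost all constant channel matrices \cite{MGMK09}. Stotz and B\"olcskei \cite[Thm.~1]{SB16} made the latter statement explicit. Their Condition~($*$) amounts to the cross gains being algebraically independent and no direct gain lying in the field they generate. They also gave a lower bound on the DoF when only relations of bounded size are excluded \cite[Sec.~VII]{SB16}. G\"ul et al.\ \cite{GSJBS22} later removed the requirement of algebraic independence, and obtained a condition that is sufficient for all matrices and necessary for almost all.

Much less is known about the size of the loss when a direct gain does lie in the field of the cross gains. Etkin and Ordentlich \cite{EO09} showed that the loss is positive for rational matrices. An entropy inequality of Wu et al.\ \cite[Thm.~14]{WSV15} leads to lower bounds on the loss of order $1/\log N$, where $N$ bounds the numerators and denominators involved. The closest work in additive combinatorics concerns sum-difference exponents, which involve dependent random variables. Tao \cite{Tao25} determined the order of their distance from the extremal value for three rational slopes and gave a one-sided bound on the leading constant. Li \cite{Li26} determined the order for any fixed number of rational slopes. None of these results identifies the leading constant of the DoF loss, even for three users with all cross gains equal to $1$.

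\paragraph*{Contributions}
Our first main result, Theorem~\ref{thm:main}, determines this constant for every $K\geqslant3$. It applies to fixed normalized cross gains whose transcendental members are algebraically independent, and hence both to all algebraic and to almost all real cross gains. Each direct gain must be algebraic or lie outside the field of the cross gains. The loss is then $(\Gamma+o(1))/\eta$ as the least height $\eta$ of a direct gain in that field tends to infinity. For example, take three users, a fixed cross ratio $u/w$ in lowest terms, and rational normalized direct gains whose least multiplicative height is $N$. Then
\[
\Dof=\frac32-\frac{3\log\big(|u|^{2/3}+|w|^{2/3}\big)+o(1)}{8\log N},\qquad N\to\infty .
\]

The converse follows from our second main result, Theorem~\ref{thm:epi}. This is an asymptotic, arithmetic counterpart of Lieb's form of the entropy power inequality \cite{Lie78}. It holds for variables that are nearly invariant under fixed dilations but expand under one dilation of large height. It also gives the first-order behavior of the DoF of the triangular channel studied in \cite{EO09,WSV15,SB16}.

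Several ideas are borrowed. Our inputs combine the monomial construction of \cite{CJ08,MGMK09} with discretized Gaussians, whose relevance for sum-difference exponents is discussed in \cite{Tao25}. Minimizing an entropy functional and comparing a minimizer with its sums and fibres is the method of Geng and Nair \cite{GN14} and of Gowers et al.\ \cite{GGMT25}. Constants with an archimedean and an ideal-theoretic part also govern cardinalities of sums of algebraic dilates \cite{CL25}.

\paragraph*{Notation}
Logarithms are to the base $2$. A discrete random variable takes finitely many values. We write $H(\cdot)$ for entropy and $h(\cdot)$ for differential entropy, and apply $\lfloor\cdot\rfloor$ to vectors componentwise. $\Lim$ denotes the limit of a bounded sequence along a fixed non-principal ultrafilter. The nonzero elements of a field $F$ form the group $F^*$.

\paragraph*{Outline of the paper}
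Section~\ref{sec:model} describes the channel, and Section~\ref{sec:main} states Theorem~\ref{thm:main}. Section~\ref{sec:prep} collects tools. Section~\ref{sec:ideas} explains the two halves of the argument and states Theorem~\ref{thm:epi}. The theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:epi}. Section~\ref{sec:examples} evaluates the constant in examples.

\section{System model}\label{sec:model}
We use the model of \cite{SB16}. Receiver $i$ observes
\[
Y_i=\sqrt{\snr}\sum_{j=1}^K h_{ij}X_j+Z_i,\qquad i=1,\dots,K,
\]
where $\mathbf H=(h_{ij})\in\mathbb R^{K\times K}$ is constant and known to all terminals. The messages are independent, and each codeword has average power at most $1$. The noise is i.i.d.\ over receivers and time, has a density, and satisfies $h(Z_i)>-\infty$ and $H(\lfloor Z_i\rfloor)<\infty$. With $\overline C(\mathbf H;\snr)$ the sum-capacity, we set
\[
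\Dof(\mathbf H):=\limsup_{\snr\to\infty}\frac{\overline C(\mathbf H;\snr)}{\frac12\log\snr}.
\]
The diagonal entries of $\mathbf H$ are the \emph{direct gains}, and the others are the \emph{cross gains}. Except in Proposition~\ref{prop:tri}, we assume that $K\geqslant3$ and that all entries are nonzero.

Scaling rows and columns by nonzero numbers preserves $\Dof(\mathbf H)$ \cite[Lem.~3]{SB14}. As in \cite{GSJBS22}, we may therefore take $\mathbf H$ to be \emph{normalized}, meaning that
\begin{equation}\label{eq:norm}
h_{21}=1\quad\text{and}\quad h_{iK}=h_{Ki}=1\quad\text{for } i<K .
\end{equation}

\section{The gap to $K/2$ DoF to first order}\label{sec:main}
We first recall the language of heights \cite[Ch.~1]{BG06}. For a place $v$ of a number field $F$, let $|\cdot|_v$ extend the usual or the $p$-adic absolute value of $\mathbb Q$, and put $\omega_v:=[F_v:\mathbb Q_v]/[F:\mathbb Q]$. Set $\iota_v:=1$ if $v$ is archimedean and $\iota_v:=0$ if $v$ is finite. Then $\sum_v\omega_v\iota_v=1$, and the product formula reads $\sum_v\omega_v\log|g|_v=0$ for $g\in F^*$. The height of $\lambda\in F$ is
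\[
\hgt(\lambda):=\sum_v\omega_v\log\max\{1,|\lambda|_v\}.
\]
For a fraction $u/w$ in lowest terms it equals $\log\max\{|u|,|w|\}$.

\begin{definition}\label{def:plan}
A real matrix $\mathbf A=(a_{ij})$ without zero rows is \emph{admissible} if the family $(a_{ij})_{(i,j)\in\mathcal T}$ is algebraically independent over $\mathbb Q$, where $\mathcal T$ is the (possibly empty) set of positions of transcendental entries. For such a matrix we use the following notation.
\begin{itemize}
\item $F$ is the number field generated by the algebraic entries, and $\wF$ is the field generated by all entries.
\item $\mathcal V$ is the finite set consisting of the archimedean places of $F$ and the finite places at which some nonzero algebraic entry is not a unit.
\item $\ell_{ij}^v:=\log|a_{ij}|_v$ if $a_{ij}\in F^*$, and $\ell^v_{ij}:=0$ otherwise.
\end{itemize}
A \emph{plan} is a family $p=(p^v)_{v\in\mathcal V}$ of nonnegative matrices that vanish wherever $\mathbf A$ does, and whose row sums $r_i$, column sums $c_j$, and entries at positions in $\mathcal T$ do not depend on $v$. Its \emph{value} is
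\begin{equation}\label{eq:E}
E(p):=\sum_{v\in\mathcal V}\omega_v\sum_{i,j:\,p^v_{ij}>0}p_{ij}^v\Big(\ell_{ij}^v+\frac{\iota_v}2\log\frac{r_i}{p_{ij}^v}\Big).
\end{equation}
\end{definition}

We can now state our first main result.

\begin{theorem}\label{thm:main}
Let $K\geqslant3$, and fix the nonzero cross gains of a normalized channel matrix $\mathbf H$. Suppose that the matrix $\mathbf A$ of cross gains, with zero diagonal, is admissible, and put
\begin{equation}\label{eq:Gamma}
\Gamma:=\tfrac14\max\big\{E(p)\,:\,p\text{ is a plan with }r_i+c_i=2\text{ for all }i\big\}.
\end{equation}
Let each direct gain lie either in $F^*$ or outside $\wF$, and let $\eta:=\min\{\hgt(h_{ii}):h_{ii}\in F\}$, with $\min\emptyset:=\infty$. If $\eta=\infty$, then $\Dof(\mathbf H)=K/2$. For finite $\eta$ we have
\[
\Dof(\mathbf H)=\frac K2-\frac{\Gamma+o(1)}{\eta}\qquad\text{as }\eta\to\infty,
\]
uniformly over all such direct gains.
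\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:proof}.\end{IEEEproof}

The program \eqref{eq:Gamma} maximizes a continuous concave function over a polytope. Since $\wF$ is purely transcendental over $F$, the hypothesis on the direct gains only excludes transcendental elements of $\wF$. In particular, it is no restriction when all cross gains are algebraic.

To recover \cite[Thm.~1]{SB16}, take a matrix satisfying Condition~($*$). Normalization multiplies each entry by a Laurent monomial in the $2K-1$ cross gains appearing in \eqref{eq:norm}. The other cross gains thus remain algebraically independent, and the direct gains remain outside $\wF$, so that $\eta=\infty$. This case of Theorem~\ref{thm:main} is also covered by \cite{GSJBS22}; the new content is the case of finite $\eta$. For generic cross gains and rational direct gains, the bound of \cite[Sec.~VII]{SB16} gives a loss of at most $(\frac K2\log(K-1)+o(1))/\eta$. By Proposition~\ref{prop:values}, the true constant is a quarter of this.

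We do not treat algebraically dependent transcendental cross gains, or transcendental direct gains inside $\wF$. Our converse gives no rate for the $o(1)$ term, and we do not determine the exact DoF of any fixed rational matrix.

\section{Preparatory material}\label{sec:prep}

\subsection{Entropy and DoF}\label{sec:entdof}
For achievability we use \cite[Thm.~3]{SB16}: for every $\mathbf H$ and all independent discrete real $W_1,\dots,W_K$ for which the denominator below is nonzero,
\begin{equation}\label{eq:ach}
\Dof(\mathbf H)\geqslant\frac{\sum_i\big[H\big(\sum_jh_{ij}W_j\big)-H\big(\sum_{j\ne i}h_{ij}W_j\big)\big]}{\max_iH\big(\sum_jh_{ij}W_j\big)} .
\end{equation}
The converse part of that theorem does not cover all the matrices in Theorem~\ref{thm:main}. We therefore allow the word \emph{variable} and the symbol $H$ to have either of two meanings.

In the \emph{exact model}, variables are discrete real random variables and $H$ is Shannon entropy. In an \emph{asymptotic model}, we fix block lengths $n_k$ and numbers $N_k$ with $n_k=o(N_k)$. A variable is then a sequence $U=(U_k)$ of discrete random vectors $U_k\in\mathbb R^{n_k}$ with $H(\lfloor U_k\rfloor)=O(N_k)$, and
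\[
H(U,V,\dots):=\Lim_k H(\lfloor U_k\rfloor,\lfloor V_k\rfloor,\dots)/N_k .
\]
Sums, joint laws, and independence are understood term by term. Conditional entropy and mutual information are defined by the usual formulas. We use only the following three properties, which hold in both models.
\begin{itemize}
\item[] (H1) $H$ depends only on joint laws, satisfies Shannon's inequalities, and is additive over independent tuples.
\item[] (H2) $H(gU+g'V\mid U,V)=0$ for all $g,g'\in\mathbb R$.
\item[] (H3) $H(U-V)+H(U)+H(V)\leqslant3H(U+V)$ for independent $U,V$.
\end{itemize}
Property (H3) is the sum-difference inequality, valid in every abelian group \cite{Tao10}. It passes to an asymptotic model because $\lfloor U_k\pm V_k\rfloor-(\lfloor U_k\rfloor\pm\lfloor V_k\rfloor)$ takes $2^{O(n_k)}$ values. Likewise, (H2) holds there because $\lfloor gU_k+g'V_k\rfloor$ takes $2^{O(n_k)}$ values once $\lfloor U_k\rfloor$ and $\lfloor V_k\rfloor$ are given.

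The next lemma is a form of the multi-letter converse in \cite{WSV15}.

\begin{lemma}\label{lem:fano}
For every $\mathbf H$ there are independent variables $W_1,\dots,W_K$ in an asymptotic model such that $H(\sum_jh_{ij}W_j)\leqslant1$ for all $i$ and
\[
\Dof(\mathbf H)\leqslant\sum_i\Big[H\Big(\sum_jh_{ij}W_j\Big)-H\Big(\sum_{j\ne i}h_{ij}W_j\Big)\Big].
\]
\end{lemma}
\begin{IEEEproof}
Let $\snr_k\to\infty$ attain the $\limsup$. Fano's inequality gives block lengths $n_k$ and independent discrete inputs $X_j\in\mathbb R^{n_k}$ obeying the power constraint, with $n_k\overline C(\mathbf H;\snr_k)\leqslant\sum_iI(X_i;Y_i)+n_k$. Take $W_{j,k}:=\sqrt{\snr_k}X_j$ and $N_k:=\frac{n_k}2\log\snr_k$. The first claim follows from the power constraint and the Gaussian bound on entropy.

For the second, let $V\in\mathbb R^n$ be discrete and independent of the noise vector $Z$. Then
\begin{align*}
h(V+Z)&\leqslant H(\lfloor V+Z\rfloor)\leqslant H(\lfloor V\rfloor)+H(\lfloor Z\rfloor)+n,\\
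h(V+Z)&\geqslant h(Z)+I(\lfloor V\rfloor;V+Z)\geqslant h(Z)+H(\lfloor V\rfloor)-H(\lfloor Z\rfloor)-n .
\end{align*}
Hence $h(V+Z)=H(\lfloor V\rfloor)+O(n)$. Apply this to both terms of $I(X_i;Y_i)=h(Y_i)-h(Y_i\mid X_i)$.
\end{IEEEproof}

\subsection{Sums, fibres, and dilates}\label{sec:calc}
A \emph{conditioned variable} $\sU=(U\mid\Omega)$ is a variable $U$ together with a jointly distributed finite tuple $\Omega$ of variables, its side information, which may be empty. We put $H(\sU):=H(U\mid\Omega)$ and $g\sU:=(gU\mid\Omega)$. Given $\sU$ and $\sV=(V\mid\Omega')$, we take independent copies of $(U,\Omega)$ and $(V,\Omega')$ and define the \emph{sum}, the \emph{fibre}, and the \emph{increment} by
\[
\sU\boxplus\sV:=(U+V\mid\Omega,\Omega'),\qquad
\sU:\sV:=(U\mid U+V,\Omega,\Omega'),\qquad
\rho(\sU;\sV):=H(\sU\boxplus\sV)-H(\sU).
\]
The following two lemmas belong to the standard entropic sumset calculus. For the field property in Lemma~\ref{lem:class}, compare \cite[Sec.~VII]{GSJBS22} and \cite[Prop.~2.1]{Tao25}.

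\begin{lemma}\label{lem:calc}
For conditioned variables and real numbers $g_l$ we have
\begin{gather}
0\leqslant\rho(\sU\boxplus\sU';\sV)\leqslant\rho(\sU;\sV),\qquad
\rho(\sU;\sV\boxplus\sV')\leqslant\rho(\sU;\sV)+\rho(\sU;\sV'),\label{eq:submod}\\
\rho(\sU;\sV')\leqslant\rho(\sU;\sV)+\rho(\sV;\sV'),\label{eq:tri}\\
\rho\big(\sU_1\boxplus\dots\boxplus\sU_k;(g_1+\dots+g_k)\sV\big)\leqslant\sum_{l}\rho(\sU_l;g_l\sV).\label{eq:looks}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Condition throughout on all side information. Then $\rho(\sU;g\sV)=I(V;U+gV)$, so the first part of \eqref{eq:submod} is data processing. Next,
\[
\rho(\sU;\sV')\leqslant\rho(\sU;\sV\boxplus\sV')=\rho(\sU;\sV)+\rho(\sU\boxplus\sV;\sV').
\]
The last term is at most $\rho(\sU;\sV')$ and at most $\rho(\sV;\sV')$. This gives the second part of \eqref{eq:submod} as well as \eqref{eq:tri}. The left side of \eqref{eq:looks} is at most $I(V;(U_l+g_lV)_l)=H((U_l+g_lV)_l)-\sum_lH(U_l)$, and subadditivity completes the proof.
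\end{IEEEproof}

From now on, variables and their models may depend on an index $\nu\to\infty$, which we suppress. Given positive numbers $d=d_\nu$, we write $\sU\sim\sV$ if both $\rho(\sU;\sV)$ and $\rho(\sV;\sU)$ are $O(d)$. This relation is symmetric, is transitive by \eqref{eq:tri}, and is preserved by a common nonzero dilation. It implies $H(\sU)=H(\sV)+O(d)$.

\begin{lemma}\label{lem:class}
Let $W$ be a variable with $W\sim W$. Then $\{0\}\cup\{g\ne0:gW\sim W\}$ is a subfield of $\mathbb R$. The class $\{\sU:\sU\sim W\}$ is closed under sums, fibres, and dilation by nonzero elements of this field.
\end{lemma}
\begin{IEEEproof}
Products and inverses are handled by transitivity, and $g=-1$ by (H3). By Lemma~\ref{lem:calc},
\[
\rho(W;(g+g')W)\leqslant\rho(W;W\boxplus W)+\rho(W;gW)+\rho(W;g'W)=O(d)
\]
for $g,g'$ in the set. If $g+g'\ne0$, the reverse increment has the same value. So the set is a field.

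Closure of the class under dilations follows from transitivity, and closure under sums from \eqref{eq:submod}. For fibres, we have $H(\sU:\sV)=H(\sU)+H(\sV)-H(\sU\boxplus\sV)=H(W)+O(d)$ and $H((\sU:\sV)\boxplus W)\leqslant H(\sU\boxplus W)=H(W)+O(d)$.
\end{IEEEproof}

\subsection{Lattices and discretized Gaussians in a number field}
Let $F\subset\mathbb R$ be a number field of degree $n_F$ with ring of integers $\mathcal O_F$, and let $F_{\mathbb R}:=\prod_{v\text{ arch.}}F_v$. We write $\|\cdot\|_v$ for the Euclidean norm if $v$ is archimedean and for the maximum norm if $v$ is finite. For $g\in(F^*)^k$, put $\|g\|_v:=\|(|g_l|_v)_l\|_v$ and
\[
\hgt_2(g):=\sum_v\omega_v\log\|g\|_v .
\]
The \emph{degree} of a finitely supported real vector $z=(z^v)_v$ is $\deg z:=\sum_v\omega_vz^v$. We call $z$ a \emph{size vector} if $z^v\in\log|F^*|_v$ for all finite $v$. In this case
\[
\Lambda(z):=\{\beta\in F:\log|\beta|_v\leqslant z^v\text{ for all finite }v\}
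\]
is a fractional ideal. Let $D_z$ multiply the $v$-component of $F_{\mathbb R}$ by $2^{z^v}$. The lattice $D_z^{-1}\Lambda(z)$ has covolume $2^{-n_F\deg z}\operatorname{covol}(\mathcal O_F)$. By Minkowski's theorem there is thus a constant $\kappa$, depending only on $F$, such that for every size vector $z$,
\begin{equation}\label{eq:mink}
\deg z\geqslant\kappa\quad\Longrightarrow\quad\text{some }\beta\in F^*\text{ has }\log|\beta|_v\leqslant z^v\text{ for all }v .
\end{equation}
By the product formula, each nonzero point of $D_z^{-1}\Lambda(z)$ has a component of modulus at least $2^{-\deg z}$. If $\deg z=O(1)$, a reduced basis of this lattice therefore spans a fundamental cell of diameter $O(1)$.

\begin{lemma}\label{lem:gauss}
There is a constant $\kappa'$, depending only on $F$, with the following property. For large $\xi$ and each size vector $z$ of bounded degree, there is a discrete random variable $V(z)\in\Lambda(z)$ with $|V(z)|_v=O(2^{z^v}\xi\log\xi)$ at all archimedean $v$ and
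\begin{equation}\label{eq:g1}
H(V(z))=n_F(\log\xi+\kappa'+\deg z)+o(1)\qquad\text{as }\xi\to\infty .
\end{equation}
Let $g_1,\dots,g_k\in F^*$ be fixed, let $V(z_1),\dots,V(z_k)$ be independent, and suppose that $z_+^v:=\log\|(|g_l|_v2^{z_l^v})_l\|_v$ defines a vector of bounded degree. Then
\begin{equation}\label{eq:g2}
H\Big(\sum_lg_lV(z_l)\Big)\leqslant n_F(\log\xi+\kappa'+\deg z_+)+o(1).
\end{equation}
All estimates are uniform, given the bound on the degrees.
\end{lemma}
\begin{IEEEproof}
Let $G\in F_{\mathbb R}$ have independent standard real or complex Gaussian components, and set $n_F\kappa':=h(G)-\log\operatorname{covol}(\mathcal O_F)$. Let $G'$ be $G$ conditioned on all components having modulus at most $\log\xi$. Then $G'$ is centered, its second moments are at most those of $G$, and $h(G')\to h(G)$. Round $\xi G'$ to $D_z^{-1}\Lambda(z)$ using a bounded fundamental cell, and apply $D_z$ to obtain $V(z)$. Its entropy is at least $h(\xi G')$ minus the logarithm of the volume of the cell. This is the lower bound in \eqref{eq:g1}.

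The sum in \eqref{eq:g2} lies in $\Lambda(z_+)$. Apply $D_{z_+}^{-1}$ to it and add an independent uniform point of a bounded fundamental cell. The differential entropy of the result equals the entropy of the sum plus the logarithm of the volume of the cell. Its $v$-component is $\xi\sum_lu_{l,v}G'_{l,v}+O(1)$, where $\sum_l|u_{l,v}|^2=1$, and so has second moment at most $(1+o(1))\xi^2\,\mathbb E|G_v|^2$. The differential entropy is therefore at most $h(\xi G)+o(1)$. This proves \eqref{eq:g2}, whose case $k=1$ completes \eqref{eq:g1}.
\end{IEEEproof}

\section{The cornerstones of the proof of Theorem~\ref{thm:main}}\label{sec:ideas}
Suppose first that all cross gains are algebraic and that transmitter $j$ sends $V(x_j)$. Signal and interference can be separated as long as $\log\xi$ is slightly smaller than $\eta$. By Lemma~\ref{lem:gauss}, all signal and interference entropies then agree up to bounded terms. These terms determine the loss, and we are free to minimize it over the size vectors $x_j$. A transcendental cross gain turns out to act like an algebraic one whose absolute values we may choose, subject to the product formula.

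This leads to the following function. Let $x_j$ and $y_{ij}$ be real vectors supported on $\mathcal V$, with $\deg y_{ij}=0$, and with $y_{ij}=0$ unless $(i,j)\in\mathcal T$. Put
\[
s_i^v:=\log\Big\|\big(2^{\ell_{ij}^v+y_{ij}^v+x_j^v}\big)_{j\ne i}\Big\|_v,\qquad
\mathcal E(x,y):=K\max_i\deg(x_i+s_i)-2\sum_j\deg x_j .
\]

\begin{proposition}\label{prop:dual}
In the setting of Theorem~\ref{thm:main}, we have $4\Gamma=\inf_{x,y}\mathcal E(x,y)$.
\end{proposition}
\begin{IEEEproof}
For real numbers $u_j$, the quantity $\log\|(2^{u_j})_j\|_v$ is the maximum of $\sum_j\pi_j(u_j-\frac{\iota_v}2\log\pi_j)$ over probability vectors $\pi$. Let $\mathcal P$ be the compact convex set of families $(p^v)_{v\in\mathcal V}$ of nonnegative matrices with zero diagonal and common row sums $r_i$ adding up to $K$. Denote their column sums by $c_j^v$, and define $E$ on $\mathcal P$ by \eqref{eq:E}. Then
\[
\mathcal E(x,y)=\max_{p\in\mathcal P}\Big[E(p)+\sum_v\omega_v\Big(\sum_j(r_j+c_j^v-2)x_j^v+\sum_{(i,j)\in\mathcal T}p_{ij}^vy_{ij}^v\Big)\Big].
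\]
The bracket is continuous and concave in $p$ and affine in $(x,y)$. By the minimax theorem \cite{Sio58}, we may exchange $\inf_{x,y}$ and $\max_p$. For fixed $p$, the infimum is $E(p)$ if $c_j^v=2-r_j$ for all $j,v$ and the entries in $\mathcal T$ do not depend on $v$. Otherwise it is $-\infty$.
\end{IEEEproof}

The converse must show that no other inputs do better. Arbitrary inputs come with neither a lattice nor a dimension, so the classical entropy power inequality does not apply. For a Gaussian on a lattice of rank $d$, however, dilation by $\lambda$ increases entropy by at most about $d\hgt(\lambda)$. We use this increase as a substitute for dimension.

\begin{theorem}\label{thm:epi}
Fix an admissible matrix $\mathbf A$ with any number $K$ of columns, and a plan $p$. Let $W_1,\dots,W_K$ be independent variables in either model, let $d>0$, and let $\lambda\in F^*$, all depending on $\nu$, with $\hgt(\lambda)\to\infty$. Suppose that
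\begin{itemize}
\item[] (i) $gW_j\sim W_1$ for every $j$ and every fixed $g\in\wF^*$, and
\item[] (ii) $\rho(W_1;\lambda W_1)\geqslant(1-o(1))\,d\hgt(\lambda)$.
\end{itemize}
Then
\begin{equation}\label{eq:epi}
\sum_ir_iH\Big(\sum_ja_{ij}W_j\Big)-\sum_jc_jH(W_j)\geqslant\big(E(p)-o(1)\big)\,d .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:epi}.\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We denote the interference at receiver $i$ by $U_i:=\sum_{j\ne i}h_{ij}W_j$.

\subsection{Achievability}
For finite $v\in\mathcal V$, write $\log|F^*|_v=b_v\mathbb Z$ with $b_v>0$. Fix $(x,y)$ whose components at each finite $v$ lie in $(b_v/q)\mathbb Z$, for some positive integer $q$. Such pairs are dense, because $\deg y_{ij}=0$ can be restored at an archimedean place.

For $l=0,\dots,q-1$, let $\langle z\rangle_l$ be the size vector obtained from $z$ by replacing $z^v$ with $b_v\lfloor z^v/b_v+l/q\rfloor$ at each finite $v\in\mathcal V$. At these places, the rounding commutes with maxima and with adding $\ell_{ij}^v$. Its average over $l$ is the identity on $(b_v/q)\mathbb Z$.

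For $\alpha\in\mathbb Z^{\mathcal T}$, put $t^\alpha:=\prod_{\mathcal T}h_{ij}^{\alpha_{ij}}$ and $\alpha\cdot y:=\sum_{\mathcal T}\alpha_{ij}y_{ij}$. Note that $\deg(\alpha\cdot y)=0$. Choose real numbers $\theta_0,\dots,\theta_{q-1}$ that are linearly independent over the field generated by all entries of $\mathbf H$. With $L:=\lceil\log^2\xi\rceil$, define
\[
W_j:=\sum_{l=0}^{q-1}\ \sum_{\alpha\in\{0,\dots,L-1\}^{\mathcal T}}\theta_l\,t^\alpha\,V\big(\langle x_j-\alpha\cdot y\rangle_l\big),
\]
where the variables from Lemma~\ref{lem:gauss} are independent over $j$, $l$, and $\alpha$. The numbers $\theta_lt^\alpha$ are linearly independent over $F$.

Only exponents $\alpha\in\{0,\dots,L\}^{\mathcal T}$ occur in $U_i$. Consider the coefficient of $\theta_lt^\alpha$. If $(i,j)\notin\mathcal T$, transmitter $j$ contributes $h_{ij}V(\langle x_j-\alpha\cdot y\rangle_l)$ or nothing. If $(i,j)\in\mathcal T$, it contributes $V(\langle x_j+y_{ij}-\alpha\cdot y\rangle_l)$ or nothing. Missing terms only decrease the entropy, so \eqref{eq:g2} applies with $z_+=\langle s_i-\alpha\cdot y\rangle_l$. Put $b:=\log\xi+\kappa'$ and $M:=n_FqL^{|\mathcal T|}$. Summing over $l$ and $\alpha$, and using $b/L\to0$, we get
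\begin{equation}\label{eq:ents}
H(W_j)=M\big(b+\deg x_j+o(1)\big),\qquad H(U_i)\leqslant M\big(b+\deg s_i+o(1)\big).
\end{equation}

We next check that $h_{ii}W_i+U_i$ determines $W_i$. If $h_{ii}\notin\wF$, this holds for every $\xi$, since $1$ and $h_{ii}$ are linearly independent over $\wF$. If $h_{ii}\in F$, a collision gives $h_{ii}w=w'$ with $w\ne0$. Here $w$ and $w'$ are differences of possible values of the coefficient of some $\theta_lt^\alpha$ in $W_i$ and in $U_i$, respectively. For $v\in\mathcal V$ we have
\[
\log\max\{|w|_v,|w'|_v\}\leqslant-(\alpha\cdot y)^v+\iota_v\log(\xi\log\xi)+O(1),
\]
and at all other places the left side is at most $0$. The product formula then gives $\hgt(h_{ii})\leqslant\log(\xi\log\xi)+O(1)$. For $\xi:=2^\eta/\eta^2$ and large $\eta$, this is impossible.

Hence $H(h_{ii}W_i+U_i)=H(W_i)+H(U_i)$, and \eqref{eq:ach} and \eqref{eq:ents} yield
\[
\Dof(\mathbf H)\geqslant\frac{Kb+\sum_j\deg x_j+o(1)}{2b+\max_i\deg(x_i+s_i)+o(1)}=\frac K2-\frac{\mathcal E(x,y)+o(1)}{4b}.
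\]
The error terms depend on the direct gains only through $\xi$, and $b/\eta\to1$. By Proposition~\ref{prop:dual}, the loss is at most $(\Gamma+o(1))/\eta$. If $\eta=\infty$, we let $\xi\to\infty$ and obtain $\Dof(\mathbf H)\geqslant K/2$.

\subsection{Converse}
Take $W_1,\dots,W_K$ from Lemma~\ref{lem:fano}. Put $R_i:=\rho(U_i;h_{ii}W_i)$ and $\delta:=K/2-\Dof(\mathbf H)$. Then $\sum_iR_i\geqslant K/2-\delta$ and
\begin{equation}\label{eq:chain}
R_j\leqslant H(W_j)\leqslant H(U_i)\leqslant1-R_i\qquad\text{for }i\ne j .
\end{equation}
Averaging over pairs shows that any $k\geqslant2$ of the $R_i$ add up to at most $k/2$. With $k=K$ we get $\delta\geqslant0$, which settles the case $\eta=\infty$. With $k=K-1$ we get $R_i\geqslant\frac12-\delta$ for all $i$.

Now take any sequence of direct gains as in the theorem with $\eta\to\infty$. By achievability, $\delta=O(1/\eta)$. It suffices to show that $\liminf\eta\delta\geqslant\Gamma$, and we may assume that $\eta=\hgt(\lambda)$ with $\lambda=h_{i_0i_0}\in F$ for a fixed $i_0$. Set $d:=1/(2\eta)$.

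By \eqref{eq:chain}, all $H(W_j)$ and $H(U_i)$ equal $\frac12+O(d)$. Hence $h_{ij}W_j\sim h_{ik}W_k$ whenever $i,j,k$ are distinct. In view of \eqref{eq:norm}, rows $K$ and $2$ together with transitivity give $W_j\sim W_1$ for all $j$, including $j=1$. For distinct $i,j<K$, row $i$ gives $h_{ij}W_1\sim h_{ij}W_j\sim W_K\sim W_1$. The field in Lemma~\ref{lem:class} therefore contains $\wF$. This proves hypothesis (i) of Theorem~\ref{thm:epi} and shows that $U_i\sim W_1$. Hypothesis (ii) follows from \eqref{eq:tri}:
\[
\rho(W_1;\lambda W_1)\geqslant R_{i_0}-\rho(U_{i_0};W_1)-\rho(\lambda W_1;\lambda W_{i_0})\geqslant\tfrac12-O(d).
\]
Let $p$ attain the maximum in \eqref{eq:Gamma}. Then $\sum_ir_i=K$, so Theorem~\ref{thm:epi} and \eqref{eq:chain} give
\[
\frac{4\Gamma-o(1)}{2\eta}\leqslant\sum_ir_i(1-R_i)-\sum_j(2-r_j)R_j=K-2\sum_iR_i\leqslant2\delta .
\]
This completes the proof.\hfill\IEEEQED

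\section{Proof of Theorem~\ref{thm:epi}}\label{sec:epi}
For any $v$, the left side of \eqref{eq:epi} equals $\sum_{i,j}p^v_{ij}\big[H(\sum_ka_{ik}W_k)-H(W_j)\big]$, and each bracket is $O(d)$. Plans form a rational polyhedral cone on which $E$ is continuous, so we may assume that $p$ has rational entries. Passing to a subsequence, we may also assume that the left side of \eqref{eq:epi} divided by $d$ converges to a number $\Delta$. We must show that $\Delta\geqslant E(p)$.

We record sums of dilates of independent copies by formal expressions. Let $\mathcal L$ be the set of nonempty finite formal sums $C=\sum_l[g_l]$ with $g_l\in\wF^*$, multiplied according to $[g][g']=[gg']$. A positive integer $n$ stands for $n[1]$. Thus $n$ represents $n$ independent copies, whereas $[n]$ represents a dilation. Let $\mathcal M$ be the set of nonempty finite formal sums $A=\sum_l[g_l]e_{j_l}$ in the symbols $e_1,\dots,e_K$. The set $\mathcal L$ acts on $\mathcal M$ by multiplication. Allowing positive rational multiplicities gives the sets $\mathcal L_{\mathbb Q}$ and $\mathcal M_{\mathbb Q}$.

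Row $i$ of $\mathbf A$ corresponds to $S_i:=\sum_{j:a_{ij}\ne0}[a_{ij}]e_j$. For a function $\Phi$ of formal sums, we write $\rho_\Phi(A;B):=\Phi(A+B)-\Phi(A)$ and
\begin{equation}\label{eq:partial}
\partial\Phi:=\sum_ir_i\Phi(S_i)-\sum_jc_j\Phi(e_j)=\sum_{i,j}p^v_{ij}\big(\Phi(S_i)-\Phi(e_j)\big)\qquad(\text{any }v\in\mathcal V).
\end{equation}
We will twice use the fact that a commutative semigroup has an invariant mean \cite{Day57}, that is, a positive, normalized, translation-invariant linear functional on its bounded functions.

\subsection{A homogeneous and concave limit of entropies}

\begin{proposition}\label{prop:limit}
For every $\tau>0$ there is a function $\Phi\colon\mathcal M_{\mathbb Q}\to\mathbb R$ with $\partial\Phi\leqslant\Delta+\tau$ that has the following properties, where $\psi(C):=\Phi(Ce_1)$.
\begin{itemize}
\item[] (P1) $\rho_\Phi(A;B)\geqslant\rho_\Phi(A+A';B)\geqslant0$.
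\item[] (P2) $\Phi(CA)=\Phi(A)+\psi(C)$. Moreover, $\psi([g])=0$, and $\psi(n)=\psi(2)\log n$ for rational $n>0$.
\item[] (P3) $\Phi$ is concave with respect to convex combinations with rational weights.
\item[] (P4) $\rho_\psi(\sum_lC_l;[\sum_lg_l])\leqslant\sum_l\rho_\psi(C_l;[g_l])$ whenever the $g_l$ and their sum lie in $\wF^*$.
\item[] (P5) For each integer $a\geqslant2$ there is a finite set $\mathcal D_a\subset\mathcal O_F\setminus\{0\}$ such that, for all $C\in\mathcal L$,
\[
\log a\leqslant\psi(1+[a])+2\sum_{z\in\mathcal D_a}\rho_\psi(C;[z]).
\]
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Let $\mathcal S:=\{\sU:\sU\sim W_1\}$. By Lemma~\ref{lem:class}, this class is closed under sums, fibres, and dilation by $\wF^*$. We apply these operations componentwise to tuples $\sY=(\sY_1,\dots,\sY_K)\in\mathcal S^K$. For $A=\sum_l[g_l]e_{j_l}\in\mathcal M$, let $A(\sY)$ be the $\boxplus$-sum of the $g_l\sY_{j_l}$. For $C=\sum_l[g_l]\in\mathcal L$, let $C\sY$ be the $\boxplus$-sum of the $g_l\sY$. Define
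\[
\Phi_{\sY}(A):=\Lim_\nu\big[H(A(\sY))-H(\sY_1)\big]/d .
\]
Each $\Phi_{\sY}$ satisfies (P1) and $\Phi_{\sY}([g]A)=\Phi_{\sY}(A)$. By \eqref{eq:looks}, it also satisfies
\begin{equation}\label{eq:looks2}
\rho_{\Phi_{\sY}}\Big(\sum_lA_l;\Big[\sum_lg_l\Big]B\Big)\leqslant\sum_l\rho_{\Phi_{\sY}}(A_l;[g_l]B).
\end{equation}

\emph{Step 1: Digits.} Put $\eta:=\hgt(\lambda)$. Apply \eqref{eq:mink} with $z^v=\iota_v(\eta+\kappa)-\log\max\{1,|\lambda|_v\}$. This gives $\beta\ne0$ such that $\beta$ and $\beta\lambda$ are algebraic integers whose conjugates are $O(2^\eta)$. Fix an integral basis of $F$, and let $\mathcal D_a$ consist of the nonzero elements of $\mathcal O_F$ whose coordinates have modulus less than $a$. Expanding coordinates in base $a$, we can write each of $\beta$ and $\beta\lambda$ as $\sum_{l<L}z_la^l$, with $z_l\in\mathcal D_a\cup\{0\}$ and $L=\eta/\log a+O(1)$.

Let $\sU,\sV\in\mathcal S$, and put $\mathsf T:=\sV\boxplus a\sV\boxplus\dots\boxplus a^{L-1}\sV$. By \eqref{eq:submod}, $H(\mathsf T)\leqslant H(\sV)+L\rho(\sV;a\sV)$. By \eqref{eq:looks}, both $\rho(\mathsf T;\beta\sU)$ and $\rho(\mathsf T;\beta\lambda\sU)$ are at most $L\sum_{z\in\mathcal D_a}\rho(\sV;z\sU)$. Since $H(\sU\boxplus\lambda\sU)\leqslant H(\mathsf T\boxplus\beta\sU\boxplus\beta\lambda\sU)$, we obtain
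\[
\rho(\sU;\lambda\sU)\leqslant O(d)+L\Big(\rho(\sV;a\sV)+2\sum_{z\in\mathcal D_a}\rho(\sV;z\sU)\Big).
\]
By (ii) and \eqref{eq:tri}, the left side is at least $(1-o(1))d\eta$. Take $\sU=\sY_1$ and $\sV=C\sY_1$, and divide by $d\eta$. This shows that
\begin{equation}\label{eq:digits}
\log a\leqslant\rho_{\Phi_{\sY}}(Ce_1;[a]Ce_1)+2\sum_{z\in\mathcal D_a}\rho_{\Phi_{\sY}}(Ce_1;[z]e_1).
\end{equation}

\emph{Step 2: Two consequences of the chain rule.} In this step we condition on all side information without showing it. Let $\sY,\sY'\in\mathcal S^K$. Realize $A(\sY)$ and $A(\sY')$ as $X=\sum_lg_lY_l$ and $X'=\sum_lg_lY_l'$, with all terms independent. Then $H(X)+H(X')=H(X+X')+H(X\mid X+X')$, whereas $H(A(\sY:\sY'))=H(X\mid(Y_l+Y_l')_l)$. Therefore
\begin{equation}\label{eq:fibring}
H(A(\sY))+H(A(\sY'))-H(A(\sY\boxplus\sY'))-H(A(\sY:\sY'))=I\big(X;(Y_l+Y'_l)_l\mid X+X'\big).
\end{equation}
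Let $J_A(\sY,\sY')\geqslant0$ be the $\Lim$ of this quantity divided by $d$. It vanishes for $A=e_j$.

Next, let $U,U'$ be copies of $A(\sY)$ and $V,V'$ copies of $B(\sY)$, all independent. Put $T_\pm:=(U+V)\pm(U'+V')$. Then
\begin{align*}
2H(U+V)&=H(U+V',U'+V)=H(T_+)+H(U+V'\mid T_+)\\
&\geqslant H(T_+)+H(U+V'\mid U+V,U'+V')\\
&=H(T_+)+H(U-U'\mid U+V,T_-)\\
&=H(T_+)+H(U-U')+H(V-V')-H(T_-)-I(U+V;U-U'\mid T_-).
\end{align*}
The last mutual information is at most the one in \eqref{eq:fibring} for $A+B$ and $\sY'=-\sY$. With $P:=[1]+[-1]$, it follows that
\begin{equation}\label{eq:preconc}
2\Phi_{\sY}(A+B)\geqslant\Phi_{\sY}(2(A+B))-\Phi_{\sY}(P(A+B))+\Phi_{\sY}(PA)+\Phi_{\sY}(PB)-J_{A+B}(\sY,-\sY).
\end{equation}

\emph{Step 3: Minimization.} There are countably many pairs $(A,j)$ such that $e_j$ occurs in $A\in\mathcal M$, and for each of them $\Phi_{\sY}(A)-\Phi_{\sY}(e_j)\geqslant0$. Define
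\[
\varphi(\sY):=\partial\Phi_{\sY}+\sum_{(A,j)}\tau_{A,j}\big(\Phi_{\sY}(A)-\Phi_{\sY}(e_j)\big)\in[0,\infty],
\]
with weights $\tau_{A,j}>0$ so small that $\varphi(W_1,\dots,W_K)\leqslant\Delta+\tau$. Let $\varphi_*\leqslant\Delta+\tau$ be the infimum of $\varphi$ over $\mathcal S^K$. Since $\Phi_{\sY}(e_1)=0$, the pairs $(A,j)$, $(e_1+e_j,j)$, and $(e_1+e_j,1)$ give a bound
\begin{equation}\label{eq:bdd}
|\Phi_{\sY}(A)|\leqslant\kappa_A\,\varphi(\sY),
\end{equation}
with $\kappa_A$ independent of $\sY$. By \eqref{eq:partial}, all of $\varphi$ is a nonnegative combination of the differences $\Phi_{\sY}(A)-\Phi_{\sY}(e_j)$. Hence \eqref{eq:fibring} implies, for every pair $(A,j)$,
\begin{equation}\label{eq:min}
\varphi(\sY)+\varphi(\sY')\geqslant\varphi(\sY\boxplus\sY')+\varphi(\sY:\sY')+\tau_{A,j}J_A(\sY,\sY').
\end{equation}

Call a sequence $(\sY^k)$ in $\mathcal S^K$ minimizing if $\varphi(\sY^k)\to\varphi_*$. The first two terms on the right of \eqref{eq:min} are each at least $\varphi_*$. The sum of two minimizing sequences is therefore minimizing, and every $J_A$ tends to $0$ along the pair. Dilations preserve $\varphi$. Thus, if we fix one minimizing sequence $(\sY^k)$, then for every $C\in\mathcal L$ the sequence $(C\sY^k)$ is minimizing and $J_A(C\sY^k,-C\sY^k)\to0$ for all $A$.

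\emph{Step 4: Averaging.} Put $\Phi^C(A):=\Lim_k\Phi_{C\sY^k}(A)$. Then $\partial\Phi^C\leqslant\varphi_*$, and $|\Phi^C(A)|\leqslant\kappa_A\varphi_*$ by \eqref{eq:bdd}. Directly from the definitions,
\[
\Phi^{CC'}(A)=\Phi^C(C'A)-\Phi^C(C'e_1).
\]
Let $\Phi(A)$ be the value of a fixed invariant mean of the multiplicative semigroup $\mathcal L$ on the function $C\mapsto\Phi^C(A)$. Then $\partial\Phi\leqslant\Delta+\tau$, and invariance gives $\Phi(C'A)=\Phi(A)+\psi(C')$.

Linear inequalities among finitely many values are preserved by limits and means. So $\Phi$ satisfies (P1), $\psi([g])=0$, \eqref{eq:looks2}, \eqref{eq:digits}, and \eqref{eq:preconc} without its last term. The function $n\mapsto\psi(n)$ is nondecreasing and turns products into sums, so it equals $\psi(2)\log n$. Extend $\Phi$ to $\mathcal M_{\mathbb Q}$ by $\Phi(A/n):=\Phi(A)-\psi(n)$. Clearing denominators gives (P1), (P2), and (P4) for rational multiplicities, and \eqref{eq:digits} becomes (P5).

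Finally, $P^2=2P$ implies $\psi(P)=\psi(2)$. Inequality \eqref{eq:preconc} thus reads
\[
2\Phi(A+B)\geqslant\Phi(A)+\Phi(B)+2\psi(2).
\]
This is midpoint concavity on $\mathcal M_{\mathbb Q}$, which implies (P3) by Jensen's classical argument.
\end{IEEEproof}

\subsection{Comparison with the height}
The rounding argument in the next proof is an elementary instance of the lifting of small sections in Arakelov theory \cite{Zha92}.

\begin{proposition}\label{prop:height}
Let $\psi$ be as in Proposition~\ref{prop:limit}. For all $g\in(F^*)^k$, we have $\psi([g_1]+\dots+[g_k])\geqslant\hgt_2(g)$.
\end{proposition}
\begin{IEEEproof}
Let $Q$ be the sum of $[w]+[-w]$ over the elements $w$ of an integral basis, and let $\|z\|$ denote the largest modulus of a component of $z\in F_{\mathbb R}$. A nonzero $z\in\mathcal O_F$ is a sum of $b=O(\|z\|)$ signed basis elements. For rational $n>0$, split $nQ$ into $b$ equal parts. By (P4), (P1), and (P2),
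\begin{equation}\label{eq:absorb}
\rho_\psi(nQ;[z])\leqslant b\,\rho_\psi(n/b;1)=b\,\psi(2)\log(1+b/n)=O(\|z\|^2/n).
\end{equation}
Taking $C=nQ$ in (P5) and letting $n\to\infty$, we find that
\begin{equation}\label{eq:dim}
\psi(1+[a])\geqslant\log a\qquad\text{for all integers }a\geqslant2 .
\end{equation}

Now let $C:=\sum_l[g_l]$. After a common dilation we may assume that all $g_l\in\mathcal O_F$. Since $\psi(C)\geqslant0$, we may also assume that $\hgt_2(g)>0$. Let $N$ be large and put $a:=\lfloor2^{N\hgt_2(g)-\kappa}\rfloor$. By \eqref{eq:mink} there is $\beta\ne0$ with $|\beta|_v\leqslant a^{-\iota_v}\|g\|_v^N$ for all $v$. Thus both $z=\beta$ and $z=a\beta$ satisfy $|z|_v\leqslant\|g\|_v^N$ at every place.

Write $C^N=\sum_\alpha m_\alpha[g^\alpha]$, where $\alpha$ runs over the multi-indices of order $N$ and $m_\alpha$ is the multinomial coefficient. We claim that each of the two numbers $z$ has a representation
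\begin{equation}\label{eq:rep}
z=\sum_\alpha z_\alpha g^\alpha,\qquad z_\alpha\in\mathcal O_F,\qquad\|z_\alpha\|=O(\sqrt{m_\alpha}),
\end{equation}
with a constant independent of $N$. The bounds at the finite places put $z$ in the ideal generated by the $g^\alpha$, so the equation in \eqref{eq:rep} has some solution $(z_\alpha^0)$ over $\mathcal O_F$. Over $F_{\mathbb R}$ it has the solution $(z_\alpha^*)$ whose $v$-components are $z\,m_\alpha\overline{g^\alpha}/\|g\|_v^{2N}$. As $m_\alpha|g^\alpha|_v^2\leqslant\|g\|_v^{2N}$, we have $\|z_\alpha^*\|\leqslant\sqrt{m_\alpha}$.

The solutions of the homogeneous equation are spanned over $F_{\mathbb R}$ by the two-term relations
\[
g_{l'}\cdot(g^{\alpha'}g_l)-g_l\cdot(g^{\alpha'}g_{l'})=0,
\]
where $\alpha'$ has order $N-1$. Indeed, the $g_l$ are invertible in $F_{\mathbb R}$, and these relations connect all the multi-indices. Express $z^*-z^0$ in terms of these relations, round the coefficients to the lattice $\mathcal O_F$, and add the result to $z^0$. This gives a solution over $\mathcal O_F$. Each $\alpha$ occurs in at most $2k^2$ relations, so the solution differs from $z^*$ by $O(1)$ in each coordinate. This proves \eqref{eq:rep}.

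Let $n\leqslant(N+1)^k$ be the number of multi-indices. By (P4), (P1), (P2), and \eqref{eq:absorb},
\[
\rho_\psi(nQC^N;[z])\leqslant\sum_{\alpha:z_\alpha\ne0}\rho_\psi(nm_\alpha Q;[z_\alpha])=O(1).
\]
Together with \eqref{eq:dim} and (P1), this gives
\[
\log a\leqslant\psi([\beta]+[a\beta])\leqslant\psi(nQC^N)+O(1)=N\psi(C)+O(\log N).
\]
Divide by $N$ and let $N\to\infty$.
\end{IEEEproof}

\subsection{Separating the places}
Concavity of $\Phi$ can exploit only one matrix of weights. To use a different matrix $p^v$ at each place, we split $\Phi$ into concave pieces $\Phi_v$ and a remainder that contributes nonnegatively to $\partial\Phi$.

Let $\mathcal G$ be the group of monomials $n[g]$ with $n$ a positive rational and $g\in\wF^*$. Let $q$ be a common denominator of the entries of $p$, and define $\mu=(\mu_v)\in\mathcal G^{\mathcal V}$ by
\[
\mu_v:=\prod_{i,j:\,p^v_{ij}>0}\Big(\frac{r_i}{p_{ij}^v}[a_{ij}]\Big)^{qp^v_{ij}}=n_v[g_vt].
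\]
Here $n_v\geqslant1$, the factor $g_v\in F^*$ collects the algebraic entries, and $t$ collects the transcendental ones. By the definition of a plan, $t$ does not depend on $v$. The $g_v$ are units outside $\mathcal V$, and
\[
\sum_{v\in\mathcal V}\omega_v\Big(\log|g_v|_v+\frac{\iota_v}2\log n_v\Big)=qE(p).
\]
Apply Proposition~\ref{prop:height} to the vector in which each $g_v^N$ is repeated $\lfloor n_v^N\rfloor$ times, and bound its norm at $v\in\mathcal V$ from below by keeping only the entries $g_v^N$. Using (P1) and (P2), we obtain
\begin{equation}\label{eq:slope}
\psi\Big(\sum_v\mu_v^N\Big)\geqslant\psi\Big(\sum_v\lfloor n_v^N\rfloor[g_v^N]\Big)\geqslant NqE(p)-O(1).
\end{equation}

Put $S:=\sum_iS_i$. For $\gamma\in\mathcal G^{\mathcal V}$ and $A\in\mathcal M_{\mathbb Q}$, define
\[
u(\gamma):=\Phi\Big(\sum_w\gamma_wS\Big),\qquad
f_v(A;\gamma):=\Phi\Big(\gamma_vA+\sum_{w\ne v}\gamma_wS\Big)-u(\gamma).
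\]
By (P1) and (P2), we have $-\rho_\Phi(A;S)\leqslant f_v(A;\gamma)\leqslant\rho_\Phi(S;A)$, so $f_v(A;\cdot)$ is bounded. Replacing $\gamma_v$ by $m\gamma_v$ changes $u(\gamma)$ by $f_v(mS;\gamma)$. Hence $u(\gamma'\gamma)-u(\gamma)$ is bounded in $\gamma$ for each fixed $\gamma'$.

Let $\mathfrak m_0$ be an invariant mean on $\mathcal G^{\mathcal V}$. We use the invariant mean
\[
\mathfrak m(f):=\mathfrak m_0\Big(\gamma\mapsto\Lim_N\frac1N\sum_{k<N}f(\mu^k\gamma)\Big),
\]
and set $\Phi_v(A):=\mathfrak m(f_v(A;\cdot))$. By invariance, $\gamma'\mapsto\mathfrak m(u(\gamma'\,\cdot)-u(\cdot))$ is a homomorphism. It thus has the form $\sum_v\chi_v(\gamma'_v)$, with homomorphisms $\chi_v\colon\mathcal G\to\mathbb R$.

If $\gamma'$ equals $m$ at $v$ and $1$ elsewhere, then $f_v(mA;\gamma)=f_v(A;\gamma'\gamma)+u(\gamma'\gamma)-u(\gamma)$. Moreover, multiplying all components of $\gamma$ by $[g]$ leaves $u$ unchanged. Consequently,
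\begin{equation}\label{eq:chi}
\Phi_v(mA)=\Phi_v(A)+\chi_v(m)\qquad\text{and}\qquad\sum_v\chi_v([g])=0 .
\end{equation}
For $\gamma'=\mu$, the sum in the definition of $\mathfrak m$ telescopes. For fixed $\gamma$ we have $u(\mu^N\gamma)=u(\mu^N)+O(1)=\psi(\sum_v\mu_v^N)+O(1)$. Hence \eqref{eq:slope} gives
\begin{equation}\label{eq:chimu}
\sum_v\chi_v(\mu_v)\geqslant qE(p).
\end{equation}

Each $\Phi_v$ inherits monotonicity and concavity from $\Phi$. For a row with $r_i>0$, discard the terms of $S_i$ with $p^v_{ij}=0$. What remains is the convex combination of the elements $(r_i/p^v_{ij})[a_{ij}]e_j$ with weights $p^v_{ij}/r_i$. By \eqref{eq:chi},
\[
r_i\Phi_v(S_i)\geqslant\sum_{j:\,p^v_{ij}>0}p^v_{ij}\Big(\Phi_v(e_j)+\chi_v\Big(\frac{r_i}{p^v_{ij}}[a_{ij}]\Big)\Big).
\]
Summing over $i$ yields $\partial\Phi_v\geqslant\chi_v(\mu_v)/q$.

It remains to treat $\Phi_0:=\Phi-\sum_v\Phi_v$. Let $A=[a_{ij}]e_j$ be a term of $S_i$. We claim that $\Phi_0(S_i)\geqslant\Phi_0(A)$. This is trivial if $S_i=A$, so write $S_i=A+B$ with $B\in\mathcal M$. Order the places in $\mathcal V$. By (P2), telescoping, and (P1), we have for every $\gamma$
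\begin{align*}
\Phi(S_i)-\Phi(A)&=\sum_v\rho_\Phi\Big(\sum_w\gamma_wA+\sum_{w<v}\gamma_wB;\,\gamma_vB\Big)\\
&\geqslant\sum_v\rho_\Phi\Big(\gamma_vA+\sum_{w\ne v}\gamma_wS;\,\gamma_vB\Big)
=\sum_v\big(f_v(S_i;\gamma)-f_v(A;\gamma)\big).
\end{align*}
Applying $\mathfrak m$ proves the claim. By (P2) and \eqref{eq:chi}, $\Phi_0(A)=\Phi_0(e_j)$, so \eqref{eq:partial} gives $\partial\Phi_0\geqslant0$. With \eqref{eq:chimu} we conclude that
\[
\Delta+\tau\geqslant\partial\Phi=\partial\Phi_0+\sum_v\partial\Phi_v\geqslant\frac1q\sum_v\chi_v(\mu_v)\geqslant E(p).
\]
As $\tau>0$ was arbitrary, Theorem~\ref{thm:epi} follows.\hfill\IEEEQED

\section{Explicit constants}\label{sec:examples}
Every plan in \eqref{eq:Gamma} bounds $\Gamma$ from below, and every pair $(x,y)$ bounds it from above. In the following cases the two bounds are easily matched.

\begin{proposition}\label{prop:values}
In the setting of Theorem~\ref{thm:main}, the following statements hold.
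\begin{itemize}
\item[] (a) We have $\Gamma\geqslant\frac K8\log(K-1)$. Equality holds if every algebraic cross gain is $\pm1$, and hence for almost all normalized cross gains.
\item[] (b) Let $K=3$, and let the cross ratio $t=h_{12}h_{23}h_{31}/(h_{13}h_{21}h_{32})$ be algebraic. Then
\[
\Gamma=\frac34\sum_v\omega_v\log\big\|\big(1,|t|_v^{1/3}\big)\big\|_v .
\]
For $t=u/w\in\mathbb Q$ in lowest terms, this equals $\frac38\log(|u|^{2/3}+|w|^{2/3})$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
(a) By the product formula, the plan with $p^v_{ij}=1/(K-1)$ for all $v$ and $i\ne j$ has value $\frac K2\log(K-1)$. If all algebraic cross gains are $\pm1$, then $\mathcal E(0,0)$ has the same value.

(b) In normalized form, $h_{12}=t$ and the other cross gains equal $1$. Denote the sum in the statement by $\sigma$. Take $(x_1^v,x_2^v,x_3^v)=(\frac13,0,\frac23)\log|t|_v$. In each row, the two terms defining $s_i^v$ then have ratio $|t|_v^{1/3}$. The product formula gives $\deg x_j=0$ and $\deg s_i=\sigma$, so $4\Gamma\leqslant3\sigma$.

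Conversely, let $p^v$ equal $\pi_v\in[0,1]$ at the positions $(1,2)$, $(2,3)$, $(3,1)$, and $1-\pi_v$ at the other three off-diagonal positions. With $H_{\mathrm b}$ the binary entropy function, this plan has value $\sum_v\omega_v\big(\pi_v\log|t|_v+\frac32\iota_vH_{\mathrm b}(\pi_v)\big)$. The maximum of this expression over the $\pi_v$ is $3\sigma$. Finally, for $t=u/w$ we have $\sigma=\frac12\log(1+|t|^{2/3})+\frac13\log|w|$.
\end{IEEEproof}

We conclude with the partially connected channel
\[
\mathbf H_\lambda=\begin{pmatrix}1&0&0\\1&\lambda&0\\1&1&1\end{pmatrix},\qquad\lambda\in\mathbb Q^* .
\]
According to \cite[Thm.~4]{SB16},
\begin{equation}\label{eq:ratio}
\Dof(\mathbf H_\lambda)=2-\inf_{U,V}\frac{H(U+V)}{H(U+\lambda V)},
\end{equation}
where $U$ and $V$ range over independent discrete random variables with $H(U+\lambda V)>0$. Theorem~\ref{thm:epi} solves this optimization problem to first order for $\lambda$ of large height.

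\begin{proposition}\label{prop:tri}
Let $\lambda=u/w$ be in lowest terms, and let $N:=\max\{|u|,|w|\}\to\infty$. Then
\[
\Dof(\mathbf H_\lambda)=\frac32-\frac{1+o(1)}{4\log N}.
\]
\end{proposition}
\begin{IEEEproof}
Let $U$ and $V$ be independent copies of $V(0)$ from Lemma~\ref{lem:gauss}, with $F=\mathbb Q$ and $\xi=N/\log^2N$. Then $H(U)=(1+o(1))\log N$ and $H(U+V)\leqslant H(U)+\frac12+o(1)$. Both variables are integers of modulus $o(N)$, so $U+\lambda V$ determines $(U,V)$. The infimum in \eqref{eq:ratio} is therefore at most $\frac12+(1+o(1))/(4\log N)$.

For the converse, take $U$ and $V$ within $1/\log^2N$ of the infimum. Put $M:=H(U+\lambda V)$ and $d:=M/(2\log N)$. We have
\[
\max\{H(U),H(V)\}\leqslant H(U+V)\leqslant M/2+O(d)\qquad\text{and}\qquad H(U)+H(V)\geqslant M .
\]
Hence $H(U)$ and $H(V)$ both equal $M/2+O(d)$, and $U\sim V$. Lemma~\ref{lem:class} now gives hypothesis (i) of Theorem~\ref{thm:epi} for $\mathbf A=(1\ \ 1)$. Hypothesis (ii) holds because $\rho(U;\lambda U)\geqslant\rho(U;\lambda V)-O(d)=M/2-O(d)$. The plan $(\frac12\ \ \frac12)$ has value $\frac12$, and so
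\[
H(U+V)\geqslant\frac{H(U)+H(V)}2+\Big(\frac12-o(1)\Big)d\geqslant M\Big(\frac12+\frac{1-o(1)}{4\log N}\Big).
\]
Inserting this into \eqref{eq:ratio} completes the proof.
\end{IEEEproof}

\end{document}
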